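\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[margin=2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Cg}[1]{\mathsf{C}_{#1}}
\newcommand{\Dg}[1]{\mathsf{D}_{#1}}
\newcommand{\SO}{\mathsf{SO}(3)}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Distribution-Free Point-Group Detection in Cryo-EM\\
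Takes Exactly Three Moments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The point group of a molecule is an input to cryo-EM reconstruction, and it is usually supplied by the user. We show that it can be inferred from the noisy projection images themselves, without estimating orientations, reconstructing the molecule, or knowing how the viewing directions are distributed.

The ranks of explicit matrices of third-order moments identify the cyclic, dihedral, or polyhedral group of a generic molecule, under any viewing distribution that is not confined to an algebraic curve. They give tests with finite-sample family-wise error control for all molecules of bounded norm and all viewing distributions. Second moments suffice under uniform viewing, but not in general: at every finite resolution, and for viewing distributions arbitrarily close to uniform, an open set of asymmetric molecules has exactly the same first two moments as molecules with twofold symmetry. The number of images needed at noise level $\sigma$ is therefore of order $\sigma^6$. Detecting a generic departure of size $\delta$ from twofold symmetry takes order $\sigma^6\delta^{-4}$ images.
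\end{abstract}

\section{Introduction}

Many molecular assemblies are carried to themselves by a finite group of rotations. In single-particle cryo-electron microscopy (cryo-EM), this point group is handed to the reconstruction software before a reliable 3-D map exists. A correct choice multiplies the effective number of images by the order of the group, while an incorrect one produces a plausible but wrong structure. The choice is hard to check, since the images are very noisy projections in unknown directions, and these directions are rarely uniformly distributed. Sharon and Xu~\cite{SX} recently formulated the choice as a multiple-testing problem whose guarantees must hold for every distribution of the latent transformations. They developed such tests for multi-reference alignment (MRA), a 1-D model without projection, and left the cryo-EM problem open. Our goal is to solve that problem and to determine how many images it requires.

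In practice, symmetry is assessed by multivariate analysis of the images~\cite{vanHeel} or from a reconstructed map~\cite{Reboul}. Common-line methods for symmetric molecules take the group as known~\cite{Pragier,Shi}. Representation-theoretic signatures of point symmetry in cryo-EM were studied in~\cite{GHS,Cheng}, and dimensions of fixed subspaces serve as fingerprints of fully observed structures in~\cite{Cen}. Under \emph{uniform} viewing, these dimensions are the ranks of Kam's autocorrelation matrices~\cite{Kam}. For reconstruction under uniform viewing, three moments identify a generic molecule locally~\cite{Bandeira,Fan} and, under a condition on the radial shells, globally~\cite{Balanov}. Non-uniformity can lower the order to two~\cite{Abbe,Sharon,Bendory}. These genericity statements do not cover symmetric molecules, which form a set of measure zero. To our knowledge, no test for the point group was known to be valid and consistent for unknown viewing distributions at arbitrary noise levels.

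Our first main result is that \textbf{third-order statistics suffice}. The values of the moments depend on the viewing distribution, so we work instead with \emph{quadratic identities} satisfied by every projection of the molecule. Symmetry forces such identities, and their number does not depend on how the projections are sampled. Checking an identity by squaring it would require fourth moments. We show that it is enough to correlate it with image coefficients of higher degree, which requires only third moments.

Our second main result is that \textbf{second-order statistics do not suffice}, even when the viewing distribution is known. This differs from cyclic MRA, where the power spectrum detects symmetry under every distribution~\cite{SX}. It also shows that the image covariance, suggested in~\cite{SX} as a starting point for cryo-EM, cannot settle the problem by itself. Non-uniform viewing, which can help reconstruction, makes symmetry detection harder.

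The \textbf{main contributions}, summarized in Table~\ref{tab:order}, are the following.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item \emph{Rank invariants for all point groups.} Explicit third-moment matrices identify the point group of a generic molecule. No bandlimit is assumed (Theorem~\ref{thm:ident}). At high resolution, three moments identify the group outside an exceptional set that is independent of the viewing distribution (Theorem~\ref{thm:uniform}).
\item \emph{A second-order obstruction.} The first two moments fail to separate $\Cg1$ from $\Cg2$ on an open set of molecules, at every finite resolution (Theorem~\ref{thm:two}).
\item \emph{Finite-sample tests.} Thresholding singular values controls the family-wise error rate (FWER), with no genericity or nondegeneracy assumption under the null (Theorem~\ref{thm:test}).
\item \emph{Sharp sample complexity.} The test attains the optimal order $\sigma^6\log(1/\alpha)$ at error probability $\alpha$, and the optimal order $\sigma^6\delta^{-4}\log(1/\alpha)$ for slightly broken twofold symmetry (Theorems~\ref{thm:lower} and~\ref{thm:pseudo}).
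\end{itemize}

\begin{table}[htbp]
\centering
\begin{tabularx}{\textwidth}{@{}l l c c X@{}}
\toprule
Task & Viewing distribution & Order & Images & Source\\
\midrule
Point group & uniform, known & $2$ & $\sigma^4$ & Consequence of~\cite{Kam}; Remark~\ref{rmk:kam}\\
Point group & nondegenerate, unknown & $3$ & $\sigma^6$ & Theorems~\ref{thm:test} and~\ref{thm:lower}\\
Broken $\Cg2$ & nondegenerate, unknown & $3$ & $\sigma^6\delta^{-4}$ & Theorem~\ref{thm:pseudo}\\
\bottomrule
\end{tabularx}
\caption{Moment order and sample complexity for generic molecules. In the last two rows, the upper bounds hold for every nondegenerate viewing distribution. The lower bounds hold for suitable distributions arbitrarily close to uniform, even if these are known.}
\label{tab:order}
\end{table}

\paragraph{Organization.}
Section~\ref{sec:problem} states the problem, and Section~\ref{sec:framework} introduces the rank invariants. Section~\ref{sec:three} shows that three moments identify the point group, and Section~\ref{sec:two} that two do not. Section~\ref{sec:test} gives the tests and their sample complexity, and Section~\ref{sec:outlook} lists open questions. Proofs appear in the appendices.

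\paragraph{Notations.}
We write $\cP_k$ for the real homogeneous polynomials (forms) of degree $k$ in $\omega\in\R^3$, and identify each with its restriction to the sphere $S^2$. Thus $\cP_{k-2}\subset\cP_k$, with $\cP_k=0$ for $k<0$. For even $k$, the space $\cP_k$ consists of the even polynomial functions of degree at most $k$. A superscript $H$ denotes the subspace fixed by a group $H$, and $d_l^H\triangleq\dim\cP_l^H-\dim\cP_{l-2}^H$. The singular values of a matrix are $s_1\ge s_2\ge\cdots$, continued by zeros. The dot product is extended bilinearly to $\C^3$.

\section{Problem formulation}\label{sec:problem}

\subsection{The imaging model}

A \textbf{molecule} is a real square-integrable function $V$ supported on the unit ball of $\R^3$. Let $\cV_\infty$ be the space of all molecules. Let $\cV_n$ be the subspace of those that agree on the ball with a polynomial of degree at most $n$, that is, the 3-D Zernike expansions of resolution $n$.

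A rotation $R\in\SO$ has columns $r_1,r_2,u$, where $u$ is the \textbf{viewing direction}. The corresponding projection is the function on the unit disk
\[
I_R(x)\triangleq\int_\R V(x_1r_1+x_2r_2+tu)\,dt .
\]
We observe
\begin{equation}\label{eq:model}
Y_j=I_{R_j}+\sigma\varepsilon_j,\qquad j=1,\dots,N.
\end{equation}
The $R_j$ are i.i.d.\ from an unknown probability measure $\rho$ on $\SO$, the $\varepsilon_j$ are independent standard Gaussian white noises on the disk, and $\sigma$ is known. The noiseless moments are $M_r(V,\rho)\triangleq\E_{R\sim\rho}[I_R^{\otimes r}]$.

\begin{definition}
The distribution $\rho$ is \textbf{nondegenerate} if no nonzero polynomial function on $S^2$ vanishes at $u$ almost surely.
\end{definition}

This holds whenever the law of $u$ has a nonzero absolutely continuous part, however concentrated. We do not assume that in-plane rotations are uniform.

\subsection{The symmetry detection problem}

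The symmetry group of $V$ is $\Sym(V)\triangleq\{h\in\SO:V\circ h=V\}$, and $I_{hR}=I_R$ for each of its elements $h$. A rotation of $V$ can be absorbed into $\rho$, so the target is the conjugacy class of $\Sym(V)$. The finite classes, or \textbf{point groups}, are $\Cg p$ ($p\ge1$), $\Dg p$ ($p\ge2$), and the three polyhedral groups of orders $12$, $24$, and $60$. We fix representatives, with $e_3$ as the axis of $\Cg p$ and the main axis of $\Dg p$. Following~\cite{SX}, we attach to each point group $K$ the invariance hypothesis
\[
\cH_K:\quad K\text{ is conjugate to a subgroup of }\Sym(V).
\]
We order the point groups by cardinality, breaking ties in the order dihedral, cyclic, polyhedral. As the only exception, $\Dg2$ is placed before $\Cg3$:
\[
\Cg1\prec\Cg2\prec\Dg2\prec\Cg3\prec\Cg4\prec\Cg5\prec\Dg3\prec\Cg6\prec\Cg7\prec\Dg4\prec\cdots .
\]

\begin{definition}
A property holds for \textbf{generic} $V\in\cV_n^H$ if it holds outside the zero set of a polynomial in finitely many geometric moments $\int V(\xi)\xi_1^a\xi_2^b\xi_3^c\,d\xi$ that does not vanish identically on $\cV_n^H$.
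\end{definition}

\section{A rank framework for symmetry inference}\label{sec:framework}

\subsection{Complex moments of a projection}

Geometric moments have been used for tomography with unknown directions since Goncharov~\cite{Goncharov}. We collect those of $V$ in the forms
\[
f_k(\omega)\triangleq\int V(\xi)\,(\xi\cdot\omega)^k\,d\xi\in\cP_k .
\]
For finite $n$, the map $V\mapsto(f_0,\dots,f_n)$ is a rotation-equivariant linear bijection from $\cV_n$ to $\bigoplus_{k\le n}\cP_k$. Hence the forms $f_k\in\cP_k^H$ are free coordinates on $\cV_n^H$.

For $|m|\le k$ with $m\equiv k\pmod 2$, put $\beta_{k,m}\triangleq2^{-k}\binom{k}{(k+m)/2}$, and let $\beta_{k,m}=0$ for $|m|>k$. The complex moments of an image $I$ are
\[
a_{k,m}(I)\triangleq\beta_{k,m}\int I(x)\,(x_1+\ri x_2)^{\frac{k+m}2}(x_1-\ri x_2)^{\frac{k-m}2}\,dx,
\qquad \phi_k\triangleq a_{k,k}.
\]
For a form $g$, its Fourier coefficients on the great circle orthogonal to $u$ are
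\[
a_m(g;R)\triangleq\frac1{2\pi}\int_0^{2\pi}g(r_1\cos t+r_2\sin t)\,e^{\ri mt}\,dt .
\]

\begin{lemma}\label{lem:basic}
Let $g\in\cP_k$ and $g'\in\cP_{k'}$, with $k\equiv k'\equiv m\pmod2$, and put $w=r_1+\ri r_2$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item We have $a_{k,m}(I_R)=a_m(f_k;R)$ and $a_k(g;R)=2^{-k}g(w)$.
\item The product $a_m(g;R)\overline{a_m(g';R)}$ is a polynomial in $u$. Its real part $S_m(g,g')$ belongs to $\cP_{k+k'}$, and
\[
S_m(g,g')\equiv(-1)^{(k+k')/2}\beta_{k,m}\beta_{k',m}\,gg'\pmod{\cP_{k+k'-2}} .
\]
\item For even $k$, the Funk transform $g\mapsto a_0(g;\cdot)$ is an equivariant bijection of $\cP_k$.
\end{enumerate}
\end{lemma}

\subsection{Quadratic identities and third moments}

For a quadratic form $q$ on images, write $q^V$ for the function $R\mapsto q(I_R)$.

\begin{definition}
Let $Q=(q_1,\dots,q_s)$ be a list of quadratic forms in the complex moments of degree at most $D$. We call $Q$ an \textbf{admissible family of weight $m$ and degree $D$} if, for every molecule $V$, there are $g_1,\dots,g_s\in\cP_D$ with $q_i^V=a_m(g_i;\cdot)$. For such a family, set
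\[
\rk_Q(V)\triangleq\dim\operatorname{span}_\C(q_1^V,\dots,q_s^V),
\qquad
r_Q(K)\triangleq\max_{V\in\cV_D^K}\rk_Q(V),
\]
and define the $s\times s$ matrix
\begin{equation}\label{eq:T}
T_Q(V,\rho)[i,j]\triangleq\E_{R\sim\rho}\Big[q_i(I_R)\,\overline{a_{D+2j,m}(I_R)}\Big],\qquad 1\le i,j\le s .
\end{equation}
\end{definition}

The number $s-\rk_Q(V)$ counts the identities in the span of $Q$ that all projections of $V$ satisfy. The matrix $T_Q$ is a linear function of $M_3(V,\rho)$. Its columns use coefficients of higher degree as instrumental variables, in the sense of errors-in-variables regression~\cite{Reiersol}. The integer $r_Q(K)$ is the rank of a matrix with polynomial entries, and can be computed once, without data.

\begin{proposition}[Distribution-free ranks]\label{prop:rank}
Let $Q$ be an admissible family of size $s$ and degree $D$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
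\item If $\cH_K$ holds, then $\rank T_Q(V,\rho)\le r_Q(K)$ for every $\rho$.
\item If $\rho$ is nondegenerate and $n\ge D+2s$, then $\rank T_Q(V,\rho)=r_Q(H)$ for generic $V\in\cV_n^H$.
\end{enumerate}
\end{proposition}

Lemma~\ref{lem:basic} and Proposition~\ref{prop:rank} are proved in Appendix~\ref{app:framework}.

\section{Symmetry identification from three moments}\label{sec:three}

\subsection{Explicit families that separate the point groups}

We use two kinds of families. For $m\ge2$, let
\[
\Phi_m\triangleq\big(\phi_k\phi_{m-k}:\ 0\le k\le m/2,\ k\ne1\big).
\]
By Lemma~\ref{lem:basic}(a), $(\phi_k\phi_{m-k})^V=a_m(f_kf_{m-k};\cdot)$. So $\Phi_m$ is admissible of weight and degree $m$.

Groups of order at most four need a second construction. For $0\le2j\le k'\le k$ and $k\equiv k'\equiv\epsilon\pmod2$, with $\epsilon\in\{0,1\}$, let
\[
b_{k,k',j}(I)\triangleq\iint I(x)I(y)\,\det(x,y)^{2j}\,(x\cdot y)^\epsilon\,|x|^{k-2j-\epsilon}\,|y|^{k'-2j-\epsilon}\,dx\,dy .
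\]
The kernel is $|x|^k|y|^{k'}\sin^{2j}\theta\cos^\epsilon\theta$, where $\theta$ is the angle between $x$ and $y$. As $j$ varies, these quadratic forms therefore give a basis of the span of $\Re(a_{k,m}\overline{a_{k',m}})$, $0\le m\le k'$. In particular, $b_{k,k',j}^V$ is bilinear in $(f_k,f_{k'})$. On the pair $((\xi\cdot\omega)^k,(\eta\cdot\omega)^{k'})$, this bilinear map takes the value
\begin{equation}\label{eq:ridge}
\det(\xi,\eta,u)^{2j}\,\langle\xi,\eta\rangle_u^{\epsilon}\,
\langle\xi,\xi\rangle_u^{\frac{k-\epsilon}2-j}\,
\langle\eta,\eta\rangle_u^{\frac{k'-\epsilon}2-j},
\qquad
\langle\xi,\eta\rangle_u\triangleq\xi\cdot\eta-(\xi\cdot u)(\eta\cdot u).
\end{equation}
Hence $b_{k,k',j}^V\in\cP_{k+k'-2j}$. This drop in degree is an instance of Clebsch's transfer principle~\cite{Dolgachev}. By Lemma~\ref{lem:basic}(c), for $L\le D$ with $D$ even, the family
\[
\cB_{L,D}\triangleq\big(b_{k,k',j}:\ k\le L,\ \ k,k'\ne1,\ \ k+k'-2j\le D\big)
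\]
is admissible of weight $0$ and degree $D$. We need only $\cB_{2,2}$, $\cB_{3,4}$, $\cB_{4,4}$, and $\cB_{6,6}$, which have $3$, $5$, $8$, and $17$ members.

Fix a bound $J\ge10$ on the order of the candidate groups. Let $\cQ_J$ consist of these four families together with $\Phi_2,\dots,\Phi_{2J}$. The matrices $T_Q$, $Q\in\cQ_J$, involve only complex moments of degree at most $4J$.

\begin{proposition}[Separation of point groups]\label{prop:separate}
If $|H|\le J$ and $K\succ H$, then $r_Q(H)>r_Q(K)$ for some $Q\in\cQ_J$.
\end{proposition}

\begin{theorem}[Three moments identify the point group]\label{thm:ident}
Let $4J\le n\le\infty$, let $|H|\le J$, and let $\rho$ be any nondegenerate distribution. For generic $V\in\cV_n^H$, we have $\Sym(V)=H$, and $H$ is the last point group $K$ in the order $\prec$ such that
\begin{equation}\label{eq:ineq}
\rank T_Q(V,\rho)\le r_Q(K)\qquad\text{for all }Q\in\cQ_J .
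\end{equation}
\end{theorem}

Both results are proved in Appendix~\ref{app:separate}.

\subsection{Identification that is uniform in the viewing distribution}

The exceptional set in Theorem~\ref{thm:ident} depends on $\rho$. In an experiment, $\rho$ is itself influenced by the molecule, so it is desirable to remove this dependence. For even $D$, let $\cS_D$ be the admissible family of all $\Re(a_{k,m}\overline{a_{k',m}})$ with $0\le m\le k'\le k$ even and $k+k'\le D$. Its rank reveals the order of the group.

\begin{lemma}[Saturation]\label{lem:saturation}
For every point group $H$, as $D\to\infty$,
\[
r_{\cS_D}(H)=\frac{D^2}{2|H|}+O(D^{7/4}).
\]
\end{lemma}

A larger group thus forces order $D^2$ additional identities. A viewing distribution has too few parameters to imitate all of them.

\begin{theorem}[One exceptional set for all distributions]\label{thm:uniform}
For every point group $H$ there is an integer $n_0(H)$ such that, for $n_0(H)\le n\le\infty$, generic $V\in\cV_n^H$ has the following property. For every nondegenerate $\rho$, every molecule $V'$, and every distribution $\rho'$,
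\[
M_3(V',\rho')=M_3(V,\rho)\quad\Longrightarrow\quad|\Sym(V')|\le|H| .
\]
Moreover, let $n\ge\max\{n_0(H),n_0(H')\}$, and let each of $V\in\cV_n^H$ and $V'\in\cV_n^{H'}$ be generic. If their second and third moments agree for some nondegenerate $\rho$ and $\rho'$, then $H=H'$.
\end{theorem}

The proofs, given in Appendices~\ref{app:saturation} and~\ref{app:uniform}, use only complex moments of degree at most $n_0$.

\section{The limitation of second-order moments}\label{sec:two}

\begin{remark}[Uniform viewing]\label{rmk:kam}
If $\rho$ is known to be uniform, then $M_2$ determines the Gram matrix of the degree-$l$ harmonic components of $f_l,f_{l+2},\dots$~\cite{Kam}. For generic $V\in\cV_n^H$ and large $n$, its rank is $d_l^H$. These numbers determine $H$, so two moments and $O(\sigma^4)$ images suffice.
\end{remark}

This conclusion fails under arbitrarily small departures from uniformity. Call $\rho$ \textbf{two-sided} if the in-plane rotation is uniform given $u$, and $u$ has the same law as $-u$. For such $\rho$ and $V\in\cV_n$, the second moment is equivalent to the array
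\[
\Psi_\rho(V)\triangleq\big(\E_\rho\,S_m(f_k,f_{k'}):\ 0\le m\le k'\le k\le n,\ \ m\equiv k'\equiv k \bmod 2\big).
\]
It has about $n^3/24$ entries, whereas $\dim\cV_n^{\Cg2}\sim n^3/12$. We call $V_0\in\cV_n^{\Cg2}$ \textbf{regular for $\rho$} if the restriction of $\Psi_\rho$ to $\cV_n^{\Cg2}$ has surjective derivative at $V_0$.

\begin{theorem}[Twofold symmetry is invisible at second order]\label{thm:two}
Let $3\le n<\infty$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item For every two-sided $\rho$ outside the zero set of a polynomial in the moments of $u$, generic $V_0\in\cV_n^{\Cg2}$ is regular. These $\rho$ include $\Cg2$-invariant distributions with smooth densities that are uniformly as close to $1$ as desired.
\item If $V_0$ is regular for $\rho$, then every $V$ in a neighborhood of $V_0$ in $\cV_n$ has a twin $V'\in\cV_n^{\Cg2}$ with
\[
M_1(V',\rho)=M_1(V,\rho),\qquad M_2(V',\rho)=M_2(V,\rho).
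\]
Given any null subset of $\cV_n^{\Cg2}$, almost every such $V$ has a twin outside it.
\end{enumerate}
\end{theorem}

The last sentence shows that no genericity assumption, on either molecule, removes the obstruction. The proof is in Appendix~\ref{app:two}.

\section{Distribution-free symmetry detection}\label{sec:test}

\subsection{The procedure and its family-wise error}

Assume a known bound $\|V\|_2\le B$. Let $x$ and $y=x+\sigma\varepsilon$ be the orthogonal projections of $I_R$ and $Y$ onto the polynomials of degree at most $4J$ on the disk. Each entry of each $T_Q$ equals $\E\,p(x)$ for a cubic form $p$. As in~\cite{SX}, we estimate it without bias by $\tilde p(y)\triangleq p(y)-\frac{\sigma^2}2\Delta p(y)$. Since $\|x\|\le\sqrt2B$, there is a computable constant $C_J$ with
\begin{equation}\label{eq:variance}
\sum_{\text{entries}}\E\,|\tilde p(y)|^2\le v\triangleq C_J(B^2+\sigma^2)^3
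\end{equation}
for all such $V$ and all $\rho$. Given a level $\alpha\in(0,1)$, the procedure has three steps.
\begin{enumerate}[label=\textbf{Step (\roman*):},leftmargin=*,itemsep=1pt,topsep=2pt]
\item Form $\ell=\lceil8\log(1/\alpha)\rceil$ disjoint blocks of $N_0=\lfloor N/\ell\rfloor$ images, and put $\tau=2\sqrt{v/N_0}$. In each block, average the $\tilde p(y_j)$ to obtain matrices $\widehat T_Q$, $Q\in\cQ_J$.
\item Reject $\cH_K$ if $\max_Qs_{r_Q(K)+1}(\widehat T_Q)>\tau$ in more than half of the blocks. If $N_0=0$, reject nothing.
\item Report as $\widehat H$ the $\prec$-last non-rejected group of order at most $J$, or $\Cg1$ if there is none.
\end{enumerate}
If $K\le K'$, then $r_Q(K')\le r_Q(K)$, so the rejections respect the subgroup hierarchy. Define the margin
\[
\gamma_K(V,\rho)\triangleq\max_{Q\in\cQ_J}s_{r_Q(K)+1}\big(T_Q(V,\rho)\big).
\]

\begin{theorem}[Finite-sample validity and power]\label{thm:test}
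For every molecule with $\|V\|_2\le B$, every $\rho$, and every $N$, the following hold together with probability at least $1-\alpha$.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item No true hypothesis $\cH_K$ is rejected.
\item Every $\cH_K$ with $N\gamma_K(V,\rho)^2\ge17\,\ell\,v$ is rejected.
\end{enumerate}
In particular, let $\rho$, $H$, and $V$ be as in Theorem~\ref{thm:ident}. There is a constant $C=C(V,\rho,J,B)$ such that, for $\sigma\ge1$ and $\alpha\le1/2$,
\[
N\ge C\sigma^6\log(1/\alpha)\quad\Longrightarrow\quad\mathbb P\big(\widehat H=H\big)\ge1-\alpha .
\]
\end{theorem}

\begin{remark}[Centering]
Centering the images at their centers of mass imposes $f_1=0$, which is why our families omit the index $1$. All our theorems hold with the same proofs in the subspace $f_1=0$, except for the last assertion of Theorem~\ref{thm:uniform}. In Section~\ref{sec:two}, one deletes the entries of $\Psi_\rho$ with $k'=1$.
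\end{remark}

\subsection{Sample complexity at high noise}

The exponent in Theorem~\ref{thm:test} cannot be improved by any procedure.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $n$ and $\rho$ be as in Theorem~\ref{thm:two}(i). Let $\Omega_1\subset\cV_n$ and $\Omega_2\subset\cV_n^{\Cg2}$ be any sets of full measure. There are $V\in\Omega_1$, $V'\in\Omega_2$, and $c,\sigma_0>0$ with the following property. For $\sigma\ge\sigma_0$ and $\alpha\le1/16$, every test between $(V,\rho)$ and $(V',\rho)$ with both error probabilities at most $\alpha$ requires $N\ge c\,\sigma^6\log(1/\alpha)$.
\end{theorem}

Many assemblies are only approximately symmetric. Let $h$ be the half-turn generating $\Cg2$, and consider
\[
V_\delta=V_0+\delta W,\qquad V_0,W\in\cV_n,\quad V_0\circ h=V_0,\quad W\circ h=-W .
\]

\begin{theorem}[Broken twofold symmetry]\label{thm:pseudo}
Let $4J\le n<\infty$ and $\|V_0\|_2<B$. The following hold for $\alpha\le1/16$, all large $\sigma$, and all small $\delta>0$, with positive constants independent of $\alpha$, $\sigma$, and $\delta$.
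\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item For every nondegenerate $\rho$ and generic $(V_0,W)$, the procedure rejects $\cH_{\Cg2}$ under $V_\delta$ with probability at least $1-\alpha$ once $N\ge C\sigma^6\delta^{-4}\log(1/\alpha)$.
\item Let $\rho$ be two-sided and $\Cg2$-invariant, and let $V_0$ be regular for $\rho$. Every test that has level $\alpha$ on a neighborhood of $V_0$ in $\cV_n^{\Cg2}$, and power at least $1-\alpha$ at $V_\delta$, requires $N\ge c\,\sigma^6\delta^{-4}\log(1/\alpha)$.
\end{enumerate}
\end{theorem}

The results of this section are proved in Appendix~\ref{app:test}.

\section{Outlook}\label{sec:outlook}

The results determine the moment order and the noise exponent of point-group detection. Three questions remain. First, our procedure eventually rejects every group that follows the true one in the order $\prec$, which is all that identification needs. It may retain a false hypothesis that precedes the true group. We do not know whether three moments always suffice to reject these as well. Second, the margins $\gamma_K$ are shown to be positive but are not estimated, and we make no claim about performance at experimental sample sizes. Third, the model omits residual shifts, the contrast transfer function, and conformational heterogeneity.

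\appendix

\section{Proofs for Section~\ref{sec:framework}}\label{app:framework}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
The forms $(\xi\cdot\omega)^k$ span $\cP_k$, so it suffices to consider them. Since $r_1\cos t+r_2\sin t=(we^{-\ri t}+\bar we^{\ri t})/2$,
\[
a_m\big((\xi\cdot\omega)^k;R\big)=\beta_{k,m}\,(\xi\cdot w)^{\frac{k+m}2}(\xi\cdot\bar w)^{\frac{k-m}2}.
\]
Integrating against $V(\xi)$ gives the first identity in (a), and taking $m=k$ gives the second.

The product in (b) contains $(k+k')/2$ factors linear in $w$ and equally many linear in $\bar w$. Pair them using
\[
(\xi\cdot w)(\eta\cdot\bar w)=\xi\cdot\eta-(\xi\cdot u)(\eta\cdot u)-\ri\det(\xi,\eta,u).
\]
The result is a polynomial in $u$ with the stated leading term. Each term of its real part contains an even number of determinants, so the real part is even in $u$. This proves (b).

Taking $g'=1$ and $m=0$ shows that the Funk transform acts on each $\cP_l/\cP_{l-2}$, $l$ even, by a nonzero scalar. It commutes with rotations by definition. This proves (c).
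\end{proof}

\subsection{Proof of Proposition~\ref{prop:rank}}
\begin{proof}
A linear relation among the $q_i^V$ is also a relation among the rows of $T_Q$, so $\rank T_Q\le\rk_Q(V)$. The number $\rk_Q(V)$ depends only on $f_0,\dots,f_D$ and is unchanged when $V$ is rotated. This proves (i).

For (ii), the entries of $T_Q$ are polynomials in $f_0,\dots,f_{D+2s}$. It therefore suffices to find one $H$-invariant molecule with $\rank T_Q=r_Q(H)$. Choose invariant $f_0,\dots,f_D$ with $\rk_Q=r_Q(H)$, and write $q_j^V=a_m(g_j;\cdot)$. Since $q_j^V(hR)=q_j^V(R)$ for $h\in H$, averaging over $H$ lets us take $g_j\in\cP_D^H$. Now set
\[
f_{D+2j}=|\omega|^{2j}g_j,\qquad j=1,\dots,s .
\]
This leaves the $q_i^V$ unchanged and gives $a_{D+2j,m}(I_R)=q_j^V(R)$. So $T_Q$ is the Gram matrix of the $q_i^V$ in $L^2(\rho)$. If a linear combination $F$ of these functions is not identically zero, then $|F|^2$ is a nonzero polynomial in $u$ by Lemma~\ref{lem:basic}(b). Nondegeneracy gives $\E|F|^2>0$. The Gram matrix thus has rank $r_Q(H)$.
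\end{proof}

\section{Proofs for Section~\ref{sec:three}}

\subsection{Dimensions of invariant spaces}

The vectors $w=r_1+\ri r_2$ fill the cone $\mathcal N=\{w\in\C^3:w\cdot w=0\}$ up to scale. The polynomial $|\omega|^2$ is irreducible over $\C$. Hence the space $A_l^K$ of restrictions to $\mathcal N$ of complex $K$-invariant forms of degree $l$ has dimension $d_l^K$, and a product of nonzero restrictions is nonzero. The character formula gives
\begin{equation}\label{eq:char}
d_l^K=\frac1{|K|}\Big(2l+1+\sum_{h\in K\setminus\{1\}}\frac{\sin((l+\frac12)\theta_h)}{\sin(\theta_h/2)}\Big)=\frac{2l}{|K|}+O_K(1),
\end{equation}
where $\theta_h$ is the angle of $h$. We also need the uniform bound
\begin{equation}\label{eq:dl}
r_{\Phi_l}(K)\le d_l^K\le\frac{2l}{|K|}+1 .
\end{equation}
The first inequality follows from Lemma~\ref{lem:basic}(a). For the second, note that $K$ acts freely on the projective conic defined by $\mathcal N$, away from finitely many points. If $d_l^K\ge1$, some nonzero element of $A_l^K$ vanishes on $d_l^K-1$ free orbits. It has at most $2l$ zeros on the conic, so $(d_l^K-1)|K|\le2l$.

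\subsection{Breaking a twofold axis}

Let $h=\operatorname{diag}(-1,-1,1)$. Call a form $g$ \emph{anti-invariant} if $g\circ h=-g$, and a function $F$ on $\SO$ anti-invariant if $F(hR)=-F(R)$.

\begin{lemma}\label{lem:break}
For generic $V_0\in\cV_6^{\Cg2}$, there are a real linear combination $q$ of $\cB_{6,6}$ and an anti-invariant $W\in\cV_6$ such that
\[
q^{V_0+\delta W}=\delta\,\dot q+O(\delta^2),
\]
where $\dot q\in\cP_6$ is nonzero and anti-invariant. Consequently, $r_{\cB_{6,6}}(\Cg1)>r_{\cB_{6,6}}(\Cg2)$.
\end{lemma}

\begin{proof}
We impose three generic conditions on $V_0$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item For each $m$, the functions $a_m(f_k;\cdot)$ with $|m|\le k\le6$, $k\equiv m\pmod 2$, and $k\ne1$ are linearly independent. This holds, for example, for $f_k=\omega_3^k$.
\item We have $f_k(1,\ri,0)\notin\R$ for $k=2,4,6$. This holds for $f_k=\Im(\omega_1+\ri\omega_2)^k$.
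\item The rank $\rk_{\cB_{6,6}}(V_0)$ equals $r\triangleq r_{\cB_{6,6}}(\Cg2)$.
\end{enumerate}
The $17$ members of $\cB_{6,6}$ are linearly independent quadratic forms, while $\dim\cP_6^{\Cg2}=16$. So some nonzero combination $q$ satisfies $q^{V_0}=0$. Write
\[
q=\sum_{m\in\mathbb Z}\sum_{k,k'}c^m_{k,k'}\,a_{k,m}\overline{a_{k',m}},
\]
with real symmetric matrices $c^m=c^{-m}$, and let $k$ be the largest index that occurs. Since $f_0\ne0$ by (a), we have $k\ge2$. Put $G_m=\sum_{k'}c^m_{k,k'}a_m(f_{k'};\cdot)$. By (a), some $G_m$ is not identically zero. The derivative of $q^V$ when $f_k$ moves in an anti-invariant direction $g\in\cP_k$ is the anti-invariant function
\[
\dot q=2\sum_ma_m(g;\cdot)\,\overline{G_m}.
\]

Suppose that this vanishes for every such $g$. Consider the rotations $R$ with $r_1\perp e_3$ and $0<|u_3|<1$. We show that every $G_m$ vanishes at these $R$. This is a contradiction, since $|G_m|$ is a continuous function of $u$ alone and these directions $u$ are dense. For such $R$, the functions $\omega_1,\omega_2$ are linear coordinates on the plane $u^\perp$.

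If $k$ is odd, all forms of degree $k$ in $\omega_1,\omega_2$ are anti-invariant. They restrict to all forms of degree $k$ on $u^\perp$, so every $G_m(R)$ is zero.

If $k$ is even, take $g$ to be $\omega_3$ times a form of degree $k-1$ in $\omega_1,\omega_2$. These restrict to all forms of degree $k$ on $u^\perp$ that vanish at $r_1$, that is, to those with $\sum_ma_m(g;R)=0$. Hence $G_m(R)$ is the same for all even $|m|\le k$. In particular, $G_k(R)=2^{-k}c^k_{k,k}f_k(w)$ equals the real number $G_0(R)$. The identity matrix is a limit of such $R$, so (b) forces $c^k_{k,k}=0$. Again every $G_m(R)$ is zero.

Thus $\dot q\ne0$ for some $g$. Let $W$ have $k$-th form $g$ and all other forms zero. Choose $q_1,\dots,q_r\in\cB_{6,6}$ with $q_1^{V_0},\dots,q_r^{V_0}$ independent. These functions are invariant, so they remain independent together with $\dot q$. For small $\delta\ne0$, the functions of $q_1,\dots,q_r,q/\delta$ at $V_0+\delta W$ are then independent, and the rank is at least $r+1$.
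\end{proof}

\subsection{Proofs of Proposition~\ref{prop:separate} and Theorem~\ref{thm:ident}}\label{app:separate}

\begin{proof}[Proof of Proposition~\ref{prop:separate}]
Ranks are decided by minors, which are polynomials in the $f_k$. To bound $r_Q(H)$ from below, we may therefore use \emph{complex} invariant forms, extending all formulas bilinearly. We always take $f_0=1$. Write $z=\omega_3$, $\zeta=\omega_1+\ri\omega_2$, and $\bar\zeta=\omega_1-\ri\omega_2$. For $0\le\mu\le k$, say that $z^{k-\mu}\zeta^\mu$ has frequency $\mu$ and that $z^{k-\mu}\bar\zeta^\mu$ has frequency $-\mu$. These monomials are $\Cg p$-invariant when $p\mid\mu$. Frequencies add under multiplication, and products of distinct frequencies are independent on $\mathcal N$.

\emph{Step 1 (larger groups).} We establish the following lower bounds. By~\eqref{eq:dl}, each exceeds $r_{\Phi_m}(K)$ for all $K$ in the last column.
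\begin{center}
\begin{tabular}{lccc}
\toprule
$H$ & $m$ & $r_{\Phi_m}(H)\ge$ & $K$\\
\midrule
$\Cg3,\ \Cg4$ & $12$ & $6$ & $|K|\ge5$\\
$\Cg p,\ p\ge5$ & $2p$ & $5$ & $|K|>|H|$\\
$\Dg p,\ p\ge3$ & $2p$ & $3$ & $|K|>|H|$\\
polyhedral & $|H|/2$ & $2$ & $|K|>|H|$\\
\bottomrule
\end{tabular}
\end{center}
For $\Cg p$ with $p\in\{3,4\}$, give $f_2,\dots,f_6$ frequency $0$. Give $f_7,f_8,f_9,f_{10},f_{12}$ the frequencies $p,-p,2p,-2p,3p$. The six products in $\Phi_{12}$ then have distinct frequencies.

For $\Cg p$ with $p\ge5$, give $f_2,f_3,f_4$ frequency $0$. Give $f_p,f_{2p-4},f_{2p-3},f_{2p-2},f_{2p}$ the frequencies $p,-p,p,0,-2p$. Five products in $\Phi_{2p}$ then have frequencies $2p,-p,p,0,-2p$.

For $\Dg p$, a basis of $A_l^H$ consists of $z^{l-\mu}(\zeta^\mu+(-1)^{l-\mu}\bar\zeta^\mu)$ for the positive multiples $\mu\le l$ of $p$, together with $z^l$ if $l$ is even. Thus $d_2^H,d_p^H\ge1$, $d_{2p-2}^H=2$, and $d_{2p}^H=3$. Take $f_2$ and $f_p$ nonzero on $\mathcal N$. Choose $f_{2p-2}$ so that $f_2f_{2p-2}$ is independent of $f_p^2$ on $\mathcal N$, and then $f_{2p}$ independent of both.

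For polyhedral $H$, formula~\eqref{eq:char} gives $d_2^H=0$, $d_{|H|/4}^H=1$, and $d_{|H|/2}^H=2$. Take $f_{|H|/4}$ nonzero on $\mathcal N$, and $f_{|H|/2}$ independent of its square.

\emph{Step 2 (equal orders, at least six).} If $K$ is polyhedral and $H$ is not, then $r_{\Phi_2}(H)=1>0=d_2^K$. If $H=\Dg p$ and $K=\Cg{2p}$ with $p\ge3$, we can make $f_2f_{2p-4}$ and $f_{2p-2}$ independent on $\mathcal N$. So $r_{\Phi_{2p-2}}(H)\ge2>1=d_{2p-2}^K$.

\emph{Step 3 ($H=\Cg3$, $K=\Cg4$).} From here on, $z$ and $\zeta$ also denote the coordinates of $u$. For a $\Cg4$-invariant molecule, $f_2$ and $f_3$ are invariant under all rotations about $e_3$. The functions of $\cB_{3,4}$ then lie in the span of $1,z^2,z^4$, so $r_{\cB_{3,4}}(\Cg4)\le3$. For $\Cg3$, take $f_2=z^2$ and $f_3=z^3+\zeta^3$. By~\eqref{eq:ridge}, the forms $b_{0,0,0},b_{2,0,0},b_{2,2,0},b_{3,3,1}$ give the four independent functions
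\[
1,\qquad1-z^2,\qquad(1-z^2)^2,\qquad2z\zeta^3 .
\]

\emph{Step 4 ($H\in\{\Cg1,\Cg2,\Dg2\}$).} Every $K$ outside this set contains a rotation of order at least three, so $r_{\cB_{2,2}}(K)\le\dim\cP_2^K\le2$. For $f_2=\omega^{\mathsf T}A\omega$, the family $\cB_{2,2}$ gives $1$, $\tr A-u^{\mathsf T}Au$, and $2u^{\mathsf T}\operatorname{adj}(A)u$. If $A$ is diagonal with distinct entries, these are independent by a Vandermonde determinant. Hence $r_{\cB_{2,2}}(H)=3$.

Lemma~\ref{lem:break} covers $H=\Cg1$ against $\Cg2$, and hence against $\Dg2\ge\Cg2$. It remains to treat $H=\Cg2$ and $K=\Dg2$, where $r_{\cB_{4,4}}(\Dg2)\le\dim\cP_4^{\Dg2}=6$. Take $f_2=z^2$, $f_3=z\bar\zeta^2$, and $f_4=z^2\zeta^2$. For $\xi=(t,\ri t,s)$ and $\eta=(t',\ri t',s')$, we have $\xi\cdot\omega=sz+t\zeta$ and
\[
\det(\xi,\eta,u)^2=-(st'-ts')^2\zeta^2,\qquad
\langle\xi,\eta\rangle_u=ss'-(sz+t\zeta)(s'z+t'\zeta).
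\]
The same formulas hold with $\bar\zeta$ when $\ri$ is replaced by $-\ri$. Extract coefficients in $s,t,s',t'$ from~\eqref{eq:ridge}. Up to nonzero constants, $b_{0,0,0}$, $b_{2,0,0}$, $b_{2,2,0}$, $b_{3,3,1}$, $b_{4,0,0}$, $b_{4,2,1}$, $b_{4,4,2}$ give
\[
1,\quad1-z^2,\quad(1-z^2)^2,\quad\bar\zeta^4,\quad(3z^2-1)\zeta^2,\quad(1-z^2)\zeta^2,\quad\zeta^4 .
\]
These seven functions are independent. All pairs $K\succ H$ are now covered.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
By Proposition~\ref{prop:rank}(ii), generic $V$ satisfies $\rank T_Q=r_Q(H)$ for all $Q\in\cQ_J$. So~\eqref{eq:ineq} holds for $K=H$, and by Proposition~\ref{prop:separate} it fails for every $K\succ H$. By Proposition~\ref{prop:rank}(i), each such $\cH_K$ is false. A finite group properly containing $H$ follows $H$ in the order $\prec$, and an infinite closed subgroup of $\SO$ contains cyclic groups of every order. Hence $\Sym(V)=H$.
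\end{proof}

\subsection{Proof of Lemma~\ref{lem:saturation}}\label{app:saturation}

This proof and the next use standard facts about semialgebraic sets~\cite{BCR}. Projections do not increase dimension. A set whose fibers over a $d$-dimensional base have dimension at most $e$ has dimension at most $d+e$. A set of positive codimension lies in a proper algebraic subset.

\begin{proof}
All degrees in this proof are even. The upper bound is $\dim\cP_D^H=D^2/(2|H|)+O(D)$, by~\eqref{eq:char}. For the lower bound, let $D$ be large and let $L\asymp D^{3/4}$ be a multiple of four. For each $k'\in[L/2,L]$, fix $f_{k'}\in\cP_{k'}^H\setminus\cP_{k'-2}$, which is possible by~\eqref{eq:char}. For a real array $c=(c_{k',m})$, indexed by these $k'$ and the even $m\in[0,k']$, define the linear operator
\[
\Lambda_cg\triangleq\sum_{k',m}c_{k',m}S_m(g,f_{k'}).
\]
The array has $t\asymp L^2$ entries.

\emph{Step 1 (small kernels).} Let $c\ne0$, and let $k'$ be the largest index with a nonzero coefficient. For $g\in\cP_l\setminus\cP_{l-2}$, Lemma~\ref{lem:basic}(b) gives
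\[
\Lambda_cg\equiv\pm\beta_{l,0}\,\psi(l/2)\,gf_{k'}\pmod{\cP_{l+k'-2}},
\qquad
\psi(\lambda)\triangleq\sum_mc_{k',m}\beta_{k',m}\prod_{i=1}^{m/2}\frac{\lambda-i+1}{\lambda+i},
\]
because the product equals $\beta_{l,m}/\beta_{l,0}$ at $\lambda=l/2$. For $m>0$, this product has a pole at $-m/2$ that the earlier products lack. So $\psi$ is a nonzero rational function, and its numerator has degree at most $L/2$. Also $gf_{k'}\notin\cP_{l+k'-2}$. Thus $\Lambda_cg\ne0$ unless $l$ takes one of at most $L/2$ values. Since $\dim\cP_l/\cP_{l-2}=2l+1$, the kernel of $\Lambda_c$ on $\cP_D$ has dimension at most $L(D+1)$.

\emph{Step 2 (greedy choice).} We choose $f_k\in\cP_k^H$ successively for $k\in[D-2L,D-L]$. These indices exceed $L$. Let $Z$ be the span of all $\Lambda_cf_k$ for the forms chosen so far. It lies in the span of the functions of $\cS_D$. Suppose that at some stage
\begin{equation}\label{eq:greedy}
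\dim Z\le\dim\cP_{D-2L}^H-L(D+1)-t .
\end{equation}
By Step 1, for each $c\ne0$ the subspace $\{g\in\cP_k^H:\Lambda_cg\in Z\}$ has codimension at least $t$. The unit vectors $c$ form a set of dimension $t-1$, so these subspaces do not cover $\cP_k^H$. Choosing the next $f_k$ outside their union increases $\dim Z$ by $t$.

There are at least $L/2$ stages, and $tL/2\asymp D^{9/4}$ exceeds $\dim\cP_D$. So~\eqref{eq:greedy} must eventually fail. Its right-hand side is $D^2/(2|H|)-O(D^{7/4})$, which proves the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}
\begin{proof}
A molecule $V'$ with $|\Sym(V')|>|H|$ is invariant under a finite group of order at least $|H|+1$. By~\eqref{eq:dl},
\[
\rk_{\cS_D}(V')\le r_+\triangleq\sum_{l\le D,\ l\text{ even}}\Big(\frac{2l}{|H|+1}+1\Big)=\frac{D^2}{2(|H|+1)}+O(D).
\]
Put $\kappa=1/(4|H|(|H|+1))$ and $r=r_{\cS_D}(H)$. By Lemma~\ref{lem:saturation}, $r-r_+\ge\kappa D^2$ for large even $D$. Let $A=2/\kappa$, an integer, and let $n_0=(2A+1)D$.

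Consider the triples $(V,V',\lambda)$ with the following properties:
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item $V\in\cV_{n_0}^H$ and $\rk_{\cS_D}(V)=r$;
\item $V'\in\cV_D$ and $\rk_{\cS_D}(V')\le r_+$;
\item $\lambda$ is a linear functional on $\cP_{n_0+D}$ with $\lambda(p^2)>0$ for all nonzero $p\in\cP_D$;
\item for every $q$ in the real span of $\cS_D$ with $q^{V'}=0$,
\begin{equation}\label{eq:orth}
\lambda\big(q^V\,a_0(f_k;\cdot)\big)=0\qquad\text{for all even }k\in(D,n_0].
\end{equation}
\end{itemize}
They form a semialgebraic set. Suppose that a molecule $V$ with $\rk_{\cS_D}(V)=r$ violates the first assertion of the theorem. Keep its forms up to degree $n_0$, keep those of $V'$ up to degree $D$, and take $\lambda=\E_\rho$. This gives such a triple, because the left side of~\eqref{eq:orth} is a third moment that vanishes for $(V',\rho')$.

Fix $V'$, $\lambda$, and the forms $f_0,\dots,f_D$ of $V$. The condition $q^{V'}=0$ has codimension at most $r_+$. The corresponding functions $q^V$ therefore form a subspace $Z\subset\cP_D^H$ of dimension at least $r-r_+\ge\kappa D^2$. By Lemma~\ref{lem:basic}(c), $a_0(f_k;\cdot)$ ranges over all of $\cP_k^H\supset Z$, and $\lambda$ induces an inner product on $Z$. So~\eqref{eq:orth} imposes $\dim Z$ independent linear conditions on each of $AD$ different forms $f_k$. In total, there are at least $A\kappa D^3=2D^3$ independent conditions.

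The pair $(V',\lambda)$ has at most $D^3+O(A^2D^2)$ parameters, which is less than $2D^3$ for large $D$. The molecules $V$ that occur in some triple thus form a set of positive codimension in $\cV_{n_0}^H$. Since $\rk_{\cS_D}(V)=r$ is a generic condition, the first assertion follows.

For the second assertion, applying the first in both directions gives $|H|=|H'|$. For nondegenerate $\rho$, the second moment $\E|\phi_k|^2$ vanishes exactly when $f_k$ vanishes on $\mathcal N$. For generic $V$ and $k=1,2$, this happens exactly when $d_k^H=0$. Now $d_1^H>0$ characterizes the cyclic groups, and $d_2^H=0$ characterizes the polyhedral ones. The order and the type determine the point group.
\end{proof}

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

\begin{proof}
\emph{Step 1 (one regular pair).} Choose pairwise non-parallel unit vectors $u_0,\dots,u_{\lfloor n/2\rfloor}$ orthogonal to $e_3$, and put $\ell_j(\omega)=u_j\cdot\omega$. Each $\ell_j^2$ is $\Cg2$-invariant. Define $V_0\in\cV_n^{\Cg2}$ by
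\[
f_{2i+\epsilon}=\omega_3^{\epsilon}\prod_{j<i}\ell_j^2,\qquad\epsilon\in\{0,1\}.
\]
Let $\rho_\theta$ be the two-sided distribution that gives $\pm u_i$ a weight proportional to $\theta^i$. It is $\Cg2$-invariant. We claim that $V_0$ is regular for $\rho_\theta$ when $\theta>0$ is small.

Group the entries of $\Psi_\rho$ by their larger index $k$. The derivative is then block triangular, and it suffices to show that each diagonal block is surjective. For $k=2\nu+\epsilon$, this means that the functionals
\begin{equation}\label{eq:block}
g\longmapsto\sum_j\theta^jS_m(g,f_{2i+\epsilon})(u_j),
\qquad0\le i\le\nu,\quad0\le m\le2i+\epsilon,\quad m\equiv\epsilon\!\!\pmod 2,
\end{equation}
are linearly independent on $\cP_k^{\Cg2}$.

Let $R_i$ be the rotation with $r_1=e_3$ and viewing direction $u_i$. On its great circle, $\omega_3=\cos t$, and $\ell_j$ is a nonzero multiple of $\sin t$ for $j\ne i$. Invariant forms are even in $t$, so their Fourier coefficients are real. The form $f_{2i+\epsilon}$ vanishes on the circles with $j<i$. On circle $i$ it is a nonzero multiple of $\cos^\epsilon t\,\sin^{2i}t$. All Fourier coefficients of this function with $|m|\le2i+\epsilon$ and $m\equiv\epsilon$ are nonzero. This follows from the binomial theorem, using $(2i+1)\cos t\sin^{2i}t=(\sin^{2i+1}t)'$ when $\epsilon=1$.

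After division by $\theta^i$, the functional~\eqref{eq:block} therefore tends to a nonzero multiple of $a_m(\cdot\,;R_i)$ as $\theta\to0$. It remains to prove that these limits are independent.

Suppose that $\sum_{i,m}c_{i,m}a_m(g;R_i)=0$ for all $g\in\cP_k^{\Cg2}$, and let $i$ be the smallest index with a nonzero coefficient. Put $\chi(t)=\sum_mc_{i,m}\cos mt$. This is the restriction to circle $i$ of a form $\tilde\chi$ of degree $2i+\epsilon$ that is a polynomial in $\omega_3$ and $|\omega|^2$. Take
\[
g=\tilde\chi\prod_{i<j\le\nu}\ell_j^2\in\cP_k^{\Cg2}.
\]
It vanishes on the circles with $i<j\le\nu$. The relation thus reduces to $\int\chi(t)^2\sin^{2(\nu-i)}t\,dt=0$, which is impossible. This proves the claim.

\emph{Step 2 (part (i)).} Some maximal minor $\Theta(V_0,\rho)$ of the derivative is nonzero at the pair from Step 1. It is a polynomial in $V_0$ and in the moments of $u$ of degree at most $2n$. Fixing that $V_0$ gives the polynomial in the statement: wherever it is nonzero, $\Theta(\cdot,\rho)$ is a nonzero polynomial on $\cV_n^{\Cg2}$.

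Convolve $\rho_\theta$ with a narrow smooth zonal kernel on $S^2$. The resulting distribution $\rho_1$ is two-sided and $\Cg2$-invariant, and it still has $\Theta\ne0$. If $\rho_0$ is uniform, then $\Theta(V_0,(1-s)\rho_0+s\rho_1)$ is a nonzero polynomial in $s$. So all sufficiently small $s>0$ give distributions as required.

\emph{Step 3 (part (ii)).} The projections of $V\in\cV_n$ have the form $\sqrt{1-|x|^2}\,p(x)$ with $\deg p\le n$. Such an image is determined linearly by its moments $a_{k,m}$ with $k\le n$. In-plane uniformity gives $\E\,a_{k,m}=0$ for $m\ne0$, and $\E\,a_{k,m}\overline{a_{k',m'}}=0$ for $m\ne m'$. The map $R\mapsto R\operatorname{diag}(1,-1,-1)$ preserves $\rho$ and conjugates every $a_{k,m}$, so the remaining second moments are real. Hence $\Psi_\rho(V)$ determines $M_2(V,\rho)$.

The array also contains $f_0^2$ and the numbers $f_0\,\E\,a_{k,0}$. Regularity forces $f_0\ne0$ at $V_0$. Near $V_0$, the array therefore determines $M_1(V,\rho)$ as well.

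By the submersion theorem, the restriction of $\Psi_\rho$ to $\cV_n^{\Cg2}$ has a smooth right inverse near $\Psi_\rho(V_0)$. Applying it to $\Psi_\rho(V)$ gives a twin $V'$ with
\begin{equation}\label{eq:lip}
\|V'-V_0\|_2\le C\,\|\Psi_\rho(V)-\Psi_\rho(V_0)\| .
\end{equation}
In suitable local coordinates the restriction is a linear projection. By Fubini's theorem, only a null set of its local fibers can lie inside a given null set. The map $\Psi_\rho$ is also a submersion on $\cV_n$ near $V_0$, so the preimage of that null set of values is null. This proves the last sentence.
\end{proof}

\section{Proofs for Section~\ref{sec:test}}\label{app:test}

\subsection{Proof of Theorem~\ref{thm:test}}
\begin{proof}
We use the standard majority-vote argument, as in~\cite{SX}. Call a block good if $\sum_Q\|\widehat T_Q-T_Q\|_F^2\le\tau^2$. By~\eqref{eq:variance} and Markov's inequality, each block is good with probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks are good with probability at least $1-e^{-\ell/8}\ge1-\alpha$. We work on this event.

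In a good block, Weyl's inequality shows that the statistic of Step (ii) is within $\tau$ of $\gamma_K$, for all $K$ at once. If $\cH_K$ is true, then $\gamma_K=0$ by Proposition~\ref{prop:rank}(i). This gives (i).

Since $\gamma_K^2\le v$, the assumption in (ii) yields $N_0>N/\ell-1\ge16v/\gamma_K^2$. Thus $\gamma_K>2\tau$, which gives (ii). Finally, Theorem~\ref{thm:ident} says that $\gamma_K>0$ for each of the finitely many $K\succ H$ with $|K|\le J$. The last assertion follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the moment-matching bound of~\cite{BNR}, in the following form.

\begin{lemma}\label{lem:kl}
Let $X,X'$ be random vectors of norm at most $b$ in a Euclidean space, with equal first and second moments. Suppose that $\|\E X^{\otimes k}-\E X'^{\otimes k}\|\le\eta\,b^k$ for all $k$. For $\sigma\ge b$ and $\alpha\le1/16$, distinguishing $X+\sigma\varepsilon$ from $X'+\sigma\varepsilon$ with both error probabilities at most $\alpha$ requires
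\[
N\ge c\,\eta^{-2}(\sigma/b)^6\log(1/\alpha)
\]
samples, where $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
Subtract the common mean. By the binomial expansion, the differences $\Delta_k$ of the centered moments vanish for $k\le2$ and satisfy $\|\Delta_k\|\le\eta(2b)^k$. Let $p,p'$ be the densities of the centered noisy vectors, and let $\varphi$ be the density of $\sigma\varepsilon$. Jensen's inequality gives $p'\ge e^{-b^2/(2\sigma^2)}\varphi$. Gaussian integration then gives
\[
\mathrm{KL}(p\,\|\,p')\le\int\frac{(p-p')^2}{p'}\le e^{1/2}\int\frac{(p-p')^2}{\varphi}
=e^{1/2}\sum_{k\ge3}\frac{\|\Delta_k\|^2}{k!\,\sigma^{2k}}\le C\eta^2(b/\sigma)^6 .
\]
The two error probabilities of any test sum to at least $\frac12\exp(-N\,\mathrm{KL}(p\,\|\,p'))$; see~\cite[Chapter~2]{Tsybakov}. Hence $N\,\mathrm{KL}(p\,\|\,p')\ge\log(1/(4\alpha))\ge\frac12\log(1/\alpha)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
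Theorem~\ref{thm:two} provides twins $V\in\Omega_1$ and $V'\in\Omega_2$. Their projections lie in a fixed finite-dimensional space, and the component of $Y$ in that space is a sufficient statistic. Apply Lemma~\ref{lem:kl} with $\eta=2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pseudo}}
\begin{proof}
(i) Let $Q=\cB_{6,6}$ and $r=r_Q(\Cg2)\le16$. Each minor of order $r+1$ of $T_Q(V_\delta,\rho)$ is a polynomial in $\delta$ whose coefficients are polynomials in $(V_0,W)$. We exhibit one pair for which some minor has a nonzero coefficient of $\delta^2$.

Take $V_0$, $W$, $q$, $\dot q$, and $q_1,\dots,q_r$ from the proof of Lemma~\ref{lem:break}, and keep their forms up to degree six. By Lemma~\ref{lem:basic}(c), we can choose the higher forms, invariant for $V_0$ and anti-invariant for $W$, so that the projections of $V_\delta$ satisfy
\[
a_{6+2j,0}(I_R)=q_j^{V_0}(R)\quad(1\le j\le r),\qquad a_{6+2(r+1),0}(I_R)=\delta\,\dot q(R).
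\]
Pair these $r+1$ functions with $q_1^{V_\delta},\dots,q_r^{V_\delta},q^{V_\delta}$ in $L^2(\rho)$. The determinant of the resulting matrix is
\[
\delta^2\det\operatorname{Gram}\big(q_1^{V_0},\dots,q_r^{V_0},\dot q\big)+O(\delta^3),
\]
and the Gram determinant is positive by nondegeneracy. By the Cauchy--Binet formula, the determinant is a fixed linear combination of minors of $T_Q$. So one of these has a nonzero coefficient of $\delta^2$.

That coefficient is then nonzero for generic $(V_0,W)$, and the minor has absolute value at least $c\delta^2$ for small $\delta$. A minor of order $r+1$ is at most $s_1\cdots s_{r+1}$ in absolute value, and $s_1$ stays bounded. Hence $\gamma_{\Cg2}(V_\delta,\rho)\ge c'\delta^2$, and Theorem~\ref{thm:test}(ii) applies.

(ii) We have $V_{-\delta}=V_\delta\circ h$, and $hR$ has the same law as $R$. So every moment $M_k(V_\delta,\rho)$ is an even polynomial in $\delta$. In particular, $\Psi_\rho(V_\delta)-\Psi_\rho(V_0)=O(\delta^2)$. By~\eqref{eq:lip}, $V_\delta$ has a twin $V'=V_0+\delta^2W'$ with $W'$ bounded as $\delta\to0$.

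Expanding the tensor powers shows that $M_k(V_\delta,\rho)$ and $M_k(V',\rho)$ are each within $\delta^2b^k$ of $M_k(V_0,\rho)$, for a constant $b$ independent of $k$ and $\delta$. Lemma~\ref{lem:kl} with $\eta=2\delta^2$ completes the proof.
\end{proof}

\end{document}
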